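# Nonconvex Level Curves and the Failure of the Fletcher-Reeves Method of Shortest Residuals under Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Yuan proved that the Fletcher-Reeves version of the method of shortest residuals (FRSR) converges under the Wolfe conditions for uniformly convex functions, and they built one function on which it fails. We show that convergence extends to quasiconvex functions satisfying the usual assumptions, and that in the plane this is essentially the limit. Let $f\in C^2(\Re^2)$ have bounded level sets and one stationary point, and let $f(x)=O(\|x\|^p)$ along some sequence tending to infinity, where $p$ is less than the reciprocal of the sufficient decrease parameter. Then FRSR, restarted only when its direction would vanish, converges for all starting points and all Wolfe stepsizes if and only if $f$ is quasiconvex. In particular, it can fail on Rosenbrock's function. In the failing runs, only $O(\log k)$ of the first $k$ steps violate the strong Wolfe conditions. An example shows that the equivalence is false in four or more variables.

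Mathematics Subject Classification: 65K05, 90C30.

## 1. Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

generate iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where $d_1=-g_1$, $g_k=\nabla f(x_k)$, and each later direction is a combination of the new gradient and the old direction. The method of shortest residuals is due to Hestenes [5]. It is related to the conjugate subgradient methods of Wolfe [16] and Lemaréchal [6], and was developed further in [11, 1, 12]. Its Fletcher-Reeves version (FRSR), as formulated for inexact line searches by Dai and Yuan [1], takes the shortest vector on the line through $-g_{k+1}$ and $d_k$:

$$d_{k+1}=-(1-\lambda)g_{k+1}+\lambda d_k,\qquad \lambda=\frac{\|g_{k+1}\|^2+g_{k+1}^Td_k}{\|g_{k+1}+d_k\|^2}. \tag{1.3}$$

With exact line searches this gives the iterates of the Fletcher-Reeves method [4].

We consider stepsizes that satisfy the Wolfe conditions

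$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

where $0<\delta<\sigma<1$. The strong Wolfe conditions are (1.4) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.6}$$

For functions that are bounded below and have a Lipschitz gradient, Dai and Yuan [1, Theorem 3.6] prove $\liminf\|g_k\|=0$ under the strong Wolfe conditions, and under the Wolfe conditions if the stepsizes are bounded. They deduce that the Wolfe conditions alone suffice for uniformly convex functions [1, Corollary 3.7]. They also construct a function of two variables for which these conditions do not suffice [1, Section 4].

This leaves the question of which functions are safe. One might expect the bad ones to be contrived. Powell's examples [10], and the recent examples for quasi-Newton and vector conjugate gradient methods in [3, 7, 8], all use functions designed for the purpose. Moreover, there are conjugate gradient methods that converge under (1.4)-(1.5) without any convexity [2].

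In this paper the function is given, and only the starting point and the stepsizes are chosen. We prove that FRSR converges for quasiconvex functions in any dimension, under the assumptions above (Theorem 3.3). Our main result is the converse in the plane (Corollary 4.7). Suppose that $f\in C^2(\Re^2)$ has bounded level sets and one stationary point, and that

$$\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|^p}<\infty\qquad\text{for some } 0<p<1/\delta. \tag{1.7}$$

If one level set of $f$ is nonconvex, however slightly, then the algorithm of [1, Theorem 3.6] fails for suitable Wolfe stepsizes from an open set of starting points. Condition (1.7) holds whenever $\delta<1/2$ and the gradient is globally Lipschitz. For Rosenbrock's function it holds for every $\delta$. Theorem 4.6 also covers functions with several stationary points.

The construction uses two known effects. Powell [9] observed that a poor Fletcher-Reeves direction tends to persist, and the same is noted for FRSR in [1, Section 5]. In the example of [1], steps that overshoot make $\|d_k\|$ decrease geometrically. Here we show that, when $\|d_k\|$ is small, suitable strong Wolfe steps follow the boundary of the convex hull of a level set. Any dent in the level set then permits one overshooting step on each circuit, and this is enough to keep the total decrease of $f$ arbitrarily small.

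The paper is organized as follows. Section 2 states the algorithm and a geometric form of (1.3). Section 3 contains the convergence results, and Section 4 the construction in the plane. In Section 5 we treat Rosenbrock's function from its standard starting point, and show that Corollary 4.7 does not extend to $n\ge4$.

## 2. Algorithm

The following is the FRSR algorithm with the restart rule (2.6)-(2.7) of [1].

**Algorithm 2.1** *Given $x_1$ and a number $0<b\le1$.*

Step 1. *If $g_1=0$, stop. Otherwise set $d_1=-g_1$ and $k=1$.*

Step 2. *Choose $\alpha_k>0$ satisfying (1.4)-(1.5), and compute $x_{k+1}$ by (1.2). If $g_{k+1}=0$, stop.*

Step 3. *If $|g_{k+1}^Td_k|\ge b\|g_{k+1}\|\|d_k\|$, restart with $d_{k+1}=-g_{k+1}$. Otherwise compute $d_{k+1}$ by (1.3).*

Step 4. *Increase $k$ by one and go to Step 2.*

The number $b$ is called $b_1$ in [1], where the theorems take $b=1$. In that case a restart occurs only if $g_{k+1}$ and $d_k$ are collinear. A *run* is any sequence that the algorithm can generate. A run *fails* if it is infinite and $\inf_k\|g_k\|>0$. We denote by $N(k)$ the number of steps among the first $k$ that violate (1.6).

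We write $g=\nabla f$, $H=\nabla^2f$, $\hat g=g/\|g\|$, $f_k=f(x_k)$, and

$$\eta_k=\|d_k\|,\qquad u_k=d_k/\eta_k,\qquad s_k=\alpha_k\eta_k.$$

The vector (1.3) is orthogonal to $g_{k+1}+d_{k+1}$. Hence, with or without restarts,

$$g_k^Td_k=-\|d_k\|^2, \tag{2.1}$$

and the Wolfe conditions become

$$f_k-f_{k+1}\ge\delta\eta_ks_k,\qquad g_{k+1}^Tu_k\ge-\sigma\eta_k. \tag{2.2}$$

**Lemma 2.2** *Suppose that $d_{k+1}$ is computed by (1.3), and that $g_{k+1}=au_k+\mu v$, where $\mu>0$ and $v$ is a unit vector orthogonal to $u_k$. Define $\varphi_k\in(-\pi/2,\pi/2)$ by $\tan\varphi_k=(a+\eta_k)/\mu$. Then*

$$u_{k+1}=u_k\cos\varphi_k-v\sin\varphi_k,\qquad \eta_{k+1}=\eta_k\cos\varphi_k. \tag{2.3}$$

**Proof** The line through $d_k$ and $-g_{k+1}$ has direction $(a+\eta_k)u_k+\mu v$. In the plane spanned by $u_k$ and $v$, the vector $u=u_k\cos\varphi_k-v\sin\varphi_k$ is a unit normal to this line. So the shortest vector on the line is $(d_k^Tu)u=(\eta_k\cos\varphi_k)u$. □

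## 3. Global convergence

The results of this section hold in any dimension, under the following assumption.

**Assumption 3.1** *The function $f\in C^1(\Re^n)$ is bounded below, and $g$ is Lipschitz continuous with constant $L$ on an open set containing $\mathcal L=\{x:f(x)\le f(x_1)\}$.*

By (2.1) and (2.2), $(1-\sigma)\eta_k\le Ls_k$, and hence $f_k-f_{k+1}\ge\delta(1-\sigma)\eta_k^2/L$. This gives Zoutendijk's condition [17] in the form used in [1]:

$$\sum_k\eta_k^2<\infty. \tag{3.1}$$

The next lemma isolates the argument of [1, Theorem 3.6].

**Lemma 3.2** *Suppose that Assumption 3.1 holds and that a run fails. Then it has finitely many restarts, and the numbers $\kappa_k=\hat g_{k+1}^Tu_k$ satisfy $\sum\kappa_k^2=\infty$.*

**Proof** At a restart $\eta_k=\|g_k\|$, so (3.1) allows only finitely many. After the last one, Lemma 2.2 gives

$$\frac1{\eta_{k+1}^2}=\frac{1+\tan^2\varphi_k}{\eta_k^2},\qquad \tan^2\varphi_k=\frac{(\kappa_k+\eta_k/\|g_{k+1}\|)^2}{1-\kappa_k^2}. \tag{3.2}$$

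If $\sum\kappa_k^2<\infty$, then $\sum\tan^2\varphi_k<\infty$ by (3.1). So $1/\eta_k^2$ is bounded, contrary to (3.1). □

Recall that $f$ is *quasiconvex* if all the sets $\{x:f(x)\le c\}$ are convex.

**Theorem 3.3** *Suppose that Assumption 3.1 holds and that $f$ is quasiconvex. Then, for any $0<b\le1$, no run of Algorithm 2.1 fails.*

**Proof** Let $x\in\mathcal L$ with $g(x)\ne0$. The closed ball with centre $x-g(x)/L$ and radius $\|g(x)\|/L$ consists of the points $x+tv$ with $\|v\|=1$ and $0\le t\le-2g(x)^Tv/L$. Along such a segment,

$$f(x+tv)\le f(x)+tg(x)^Tv+\tfrac12Lt^2\le f(x) \tag{3.3}$$

as long as the segment stays in the open set of Assumption 3.1. Since $\mathcal L$ is closed, the segment cannot leave $\mathcal L$. So (3.3) holds on the whole ball.

Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. The point

$$y=x_{k+1}+\frac{\|g_{k+1}\|}L(\hat g_k-\hat g_{k+1})$$

lies in the ball belonging to $x_{k+1}$, so $f(y)\le f_k$. Quasiconvexity implies $\hat g_k^T(y-x_k)\le0$, that is,

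$$\frac{\|g_{k+1}\|}{2L}\|\hat g_{k+1}-\hat g_k\|^2\le\frac{\eta_ks_k}{\|g_k\|}.$$

With (2.2), this yields

$$\|\hat g_{k+1}-\hat g_k\|^2\le\frac{2L}{\delta\gamma^2}(f_k-f_{k+1}). \tag{3.4}$$

By (2.1), $\kappa_k=(\hat g_{k+1}-\hat g_k)^Tu_k-\eta_k/\|g_k\|$. Thus (3.1) and (3.4) give $\sum\kappa_k^2<\infty$, which contradicts Lemma 3.2. □

When $b<1$, a failing run must violate (1.6) at least logarithmically often.

**Theorem 3.4** *Suppose that Assumption 3.1 holds and that $b<1$. Put $B=1+4/(1-b^2)$. Then every failing run satisfies $N(k)\ge\log k/\log B$ for all large $k$.*

**Proof** Let $\|g_k\|\ge\gamma>0$. For large $k$ we have $|\kappa_k|<b$ and $\eta_k\le\gamma$, so $1+\tan^2\varphi_k\le B$ in (3.2). If (1.6) holds, then $|\kappa_k|\le\eta_k/\gamma$, so $\tan^2\varphi_k=O(\eta_k^2)$. By (3.1), the factors belonging to these steps have a finite product. Hence $\eta_{k+1}^{-2}=O(B^{N(k)})$.

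The sequence $\eta_k^2$ is summable and eventually nonincreasing, so $k\eta_{k+1}^2\to0$. Therefore $B^{N(k)}/k\to\infty$. □

## 4. Failure in the plane

In this section $0<\delta<\sigma<1$ and $0<b\le1$ are fixed, and we make the following assumption.

**Assumption 4.1** *$f\in C^2(\Re^2)$, and $f(x)\to\infty$ as $\|x\|\to\infty$.*

For a number $c$, let $\Omega=\{x:f(x)\le c\}$ and $\Gamma=\{x:f(x)=c\}$, and let $K$ be the convex hull of $\Omega$. We call $c$ a *regular level* if $\Omega\ne\emptyset$ and $g\ne0$ on $\Gamma$. Then $\Gamma$ is a finite union of disjoint simple closed $C^2$ curves. A regular level is *dented* if the boundary $\partial K$ is not contained in $\Omega$.

For a regular level, define

$$u(\theta)=\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix},\qquad \nu(\theta)=\begin{pmatrix}\sin\theta\\ -\cos\theta\end{pmatrix},\qquad h(\theta)=\max_{y\in\Omega}\nu(\theta)^Ty,$$

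and let $F(\theta)$ be the set of maximizers. Every $y\in F(\theta)$ satisfies $f(y)=c$ and $\hat g(y)=\nu(\theta)$. We say that $z$ is a *round point with angle $\theta$* if

$$F(\theta)=\{z\}\qquad\text{and}\qquad u(\theta)^TH(z)u(\theta)>0.$$

We use Sard's theorem [15] in the following form. For $m=1,2$, the critical values of a $C^m$ map from an $m$-dimensional manifold to a one-dimensional manifold have measure zero.

**Lemma 4.2** *Let $c$ be a regular level.*

(i) *The angles of round points are dense.*

(ii) *Every round point $z$ has an open neighbourhood $U(z)$ such that*

$$x\in U(z),\quad f(y)\le f(x)\qquad\Longrightarrow\qquad g(x)^T(y-x)\le0. \tag{4.1}$$

**Proof** (i) The support function of $K$ is convex and positively homogeneous. It is differentiable almost everywhere, and where it is differentiable the maximizer is unique [13, Section 25]. So $F(\theta)$ is a single point $z$ for almost every $\theta$. Since $f\ge c$ on the supporting line through $z$, we have $u(\theta)^TH(z)u(\theta)\ge0$. Equality means that $z$ is a critical point of the $C^1$ map $\hat g$ from $\Gamma$ to the unit circle. By Sard's theorem this happens only for a null set of angles.

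(ii) Let $\theta$ be the angle of $z$. If the assertion is false, there are $x^m\to z$ and $y^m$ with $f(y^m)\le f(x^m)$ and $g(x^m)^T(y^m-x^m)>0$. The $y^m$ are bounded and their cluster points lie in $F(\theta)$, so $y^m\to z$. Write $y^m-x^m=t_mv^m$, where $t_m>0$ and $\|v^m\|=1$. Taylor's theorem gives

$$0<g(x^m)^Tv^m\le-\tfrac12t_m(v^m)^TH(\bar x^m)v^m$$

for some $\bar x^m\to z$. Hence any cluster point $v$ of $\{v^m\}$ satisfies $g(z)^Tv=0$ and $v^TH(z)v\le0$. This is impossible at a round point. □

A *state* is a pair $(x_k,d_k)$ with $d_k\ne0$ that satisfies (2.1). The algorithm can be continued from any state. We write $u_k=u(\theta_k)$ and $\nu_k=\nu(\theta_k)$. The state is *positive* if $g_k^T\nu_k>0$, and it is an *$\varepsilon$-state* if $|f_k-c|\le\varepsilon$ and $\eta_k\le\varepsilon$. When Lemma 2.2 applies with $v=\nu_k$, formula (2.3) allows us to take

$$\theta_{k+1}=\theta_k+\varphi_k.$$

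By a *minimizing step* we mean a step whose length $s_k$ is a global minimizer of $f(x_k+su_k)+\delta\eta_ks$ over $s\ge0$. The derivative of this function at $s=0$ is $-(1-\delta)\eta_k$, so $s_k>0$. Such a step satisfies (1.4) and

$$g_{k+1}^Tu_k=-\delta\eta_k,\qquad f(x_{k+1}+su_k)\ge f_{k+1}-\delta\eta_ks\quad(s\ge0). \tag{4.2}$$

In particular, it satisfies the strong Wolfe conditions. We now show that minimizing steps follow $\partial K$.

**Lemma 4.3** *Let $c$ be a regular level and $z$ a round point. There are constants $C,\varepsilon_0>0$ with the following property. Let $(x_j,d_j)$ be a positive $\varepsilon$-state with $\varepsilon\le\varepsilon_0$ and $x_j\in U(z)$, and take minimizing steps from it. Then there is a first index $J$ with $\theta_J>\theta_j+4\pi$. Up to this index no restart occurs, all states are positive, and*

$$\eta_j/C\le\theta_{k+1}-\theta_k\le C\eta_j\qquad(j\le k<J), \tag{4.3}$$

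$$\eta_k\le\eta_j,\qquad f_j-f_k\le C\eta_j\qquad(j\le k\le J). \tag{4.4}$$

*Moreover, as $\varepsilon\to0$, the distance from $(x_k,\theta_k)$ to the set $\{(x,\theta):x\in F(\theta)\}$ tends to zero, uniformly over all such sequences and all $j\le k\le J$.*

**Proof** Choose $\Delta,\gamma>0$ such that $\|g\|\ge\gamma$ on $\mathcal B=\{x:|f(x)-c|\le\Delta\}$. Let $D$ be the diameter of $\{x:f(x)\le c+\Delta\}$. Let $G$ and $L$ be positive bounds for $\|g\|$ and $\|H\|$ on a disc containing all points within distance $D+1$ of that set. Put

$$r=\min\{\gamma/L,\,1/2\},\qquad R=1+2G/\gamma,\qquad E=2RD/\gamma,\qquad \eta=\eta_j.$$

For $x\in\mathcal B$, Taylor's theorem gives

$$f(y)\le f(x)\qquad\text{if }\ \|y-x+r\hat g(x)\|\le r, \tag{4.5}$$

$$f(x-t\hat g(x))\le f(x)-\gamma t/2\qquad\text{if }\ 0\le t\le r. \tag{4.6}$$

Define

$$e_k=\max\{\nu_k^T(y-x_k):f(y)\le f_k\}\ge0.$$

This is the distance from the search line to the parallel supporting line of the current level set. We prove by induction, up to the first index at which the angle exceeds $\theta_j+4\pi$, that the angles increase, that $x_k\in\mathcal B$, and that

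$$\eta/2\le\eta_k\le\eta,\qquad \eta_ke_k\le E\eta^2, \tag{4.7}$$

$$f(x_k+su_k)\ge f_k-R\eta s\qquad(0\le s\le D). \tag{4.8}$$

Below, $\varepsilon_0$ is taken small in terms of $b$ and the constants just defined.

Let $k=j$. By (2.1) and positivity, $\hat g_j=\nu(\theta_j-\omega)$, where $\omega=\arcsin(\eta/\|g_j\|)\le2\eta/\gamma$. From (4.1) we get $e_j\le\omega D\le E\eta$. It also follows from (4.1) that $f\ge f_j$ on the line through $x_j$ with direction $u(\theta_j-\omega)$. So $f(x_j+su_j)\ge f_j-G\omega s$ for $0\le s\le D$, which gives (4.8).

Now suppose that the assertions hold up to $k$, and that $\theta_k\le\theta_j+4\pi$. Divide $[\theta_j,\theta_j+4\pi]$ into six intervals of length $2\pi/3$. The steps whose angles lie in one interval are consecutive, and each advances by at least half its length in the middle direction of that interval. Their total length is therefore at most $2D$. Since each $s_i\le D$, (4.8) yields

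$$f_j-f_{k+1}\le R\eta\sum_{i=j}^ks_i\le12RD\eta. \tag{4.9}$$

In particular, $x_{k+1}\in\mathcal B$.

By (4.5), the point $y=x_{k+1}-r\hat g_{k+1}+r\nu_k$ satisfies $f(y)\le f_k$. Since $\nu_k^T(x_{k+1}-x_k)=0$, it follows that

$$r(1-\hat g_{k+1}^T\nu_k)\le e_k\le2E\eta\le r/2.$$

Together with (4.2), this shows that $g_{k+1}=-\delta\eta_ku_k+\mu\nu_k$ with $\gamma/2\le\mu\le G$. There is no restart, because $\eta/\gamma<b$. Lemma 2.2 gives

$$\frac{(1-\delta)\eta}{2G}\le\tan\varphi_k\le\frac{2\eta}\gamma. \tag{4.10}$$

The new state is positive, since $g_{k+1}^T\nu_{k+1}=\mu\cos\varphi_k-\delta\eta_k\sin\varphi_k>0$. Also

$$\sum_{i=j}^k\varphi_i^2\le\frac{2\eta}\gamma\Big(4\pi+\frac{2\eta}\gamma\Big)\le1,$$

so $\eta\ge\eta_{k+1}=\eta\prod_{i=j}^k\cos\varphi_i\ge\eta/2$. Inequality (4.8) for $k+1$ follows from (4.2) and $\|u_{k+1}-u_k\|\le2\eta/\gamma$.

It remains to bound $e_{k+1}$. Let $y$ attain this maximum, and write

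$$y=x_{k+1}+e_{k+1}\nu_{k+1}+tu_{k+1},\qquad|t|\le D.$$

Since $f(y)\le f_k$ and $\nu_k=\nu_{k+1}\cos\varphi_k-u_{k+1}\sin\varphi_k$, we have

$$e_k\ge e_{k+1}\cos\varphi_k-t\sin\varphi_k. \tag{4.11}$$

If $t\le0$, then $\eta_{k+1}e_{k+1}\le\eta_ke_k\le E\eta^2$. If $t>0$, then (4.11) shows that $e_{k+1}=O(\eta)$, so $e_{k+1}\le r$. The maximizer satisfies $f(y)=f_{k+1}$ and $\hat g(y)=\nu_{k+1}$. Hence (4.8) and (4.6) give

$$f_{k+1}-R\eta D\le f(x_{k+1}+tu_{k+1})=f(y-e_{k+1}\hat g(y))\le f_{k+1}-\gamma e_{k+1}/2.$$

Thus $e_{k+1}\le E\eta$, and the induction is complete.

Relations (4.9) and (4.10) give (4.3), (4.4) and the existence of $J$. For the last assertion, consider any limit $(\bar x,\bar\theta)$ of pairs $(x_k,\theta_k)$ along which $\varepsilon\to0$, with angles taken modulo $2\pi$. Then $f(\bar x)=c$. Since $e_k\le2E\varepsilon$, every $y$ with $f(y)<c$ satisfies $\nu(\bar\theta)^T(y-\bar x)\le0$. Such points are dense in $\Omega$, so $\bar x\in F(\bar\theta)$. The assertion follows by compactness. □

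The next lemma uses a dent to shorten $d_k$ by a fixed factor in one circuit.

**Lemma 4.4** *Let $c$ be a dented level. There is a round point $z_+$ with the following property. For every round point $z_0$, there are constants $C,\varepsilon_1>0$ and $0<q<1$ such that each positive $\varepsilon_1$-state $(x_j,d_j)$ with $x_j\in U(z_0)$ can be continued, by Wolfe steps without restarts, to a positive state $(x_m,d_m)$ satisfying*

$$x_m\in U(z_+),\qquad \eta_m\le q\eta_j,\qquad f_j-f_m\le C\eta_j,\qquad m-j\ge\frac1{C\eta_j}. \tag{4.12}$$

*All these steps except the last satisfy (1.6).*

**Proof** Write $x=(\xi,\zeta)^T$. After a translation and a rotation, the origin belongs to $\partial K\setminus\Omega$, and $\Omega\subset\{\zeta\ge0\}$. The origin then lies in the convex hull of $F(0)=\Omega\cap\{\zeta=0\}$. So for some $\rho>0$ the set $F(0)$ is the union of two nonempty compact sets

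$$F^-\subset\{\xi<-\rho\},\qquad F^+\subset\{\xi>\rho\}.$$

We hide $F^+$ from the line search by means of the auxiliary function

$$\tilde f(x)=f(x)+M\max\{\xi+\rho,0\}^3.$$

Choose $M>0$ so large that $\tilde f>c$ for $\xi\ge0$. By Sard's theorem we can also require that $M$ is not a critical value of $(c-f(x))/(\xi+\rho)^3$ on $\{\xi>-\rho\}$. Then $\tilde f$ satisfies Assumption 4.1, and $c$ is a regular level of $\tilde f$. We mark the objects belonging to $\tilde f$ by a tilde. Clearly $\tilde\Omega\subset\Omega$ and $\tilde F(0)=F^-$. By compactness there is $\hat\theta\in(0,\pi/4)$ such that

$$\sin\hat\theta<b,\qquad \tilde F(\theta)\subset\{\xi<-\rho\}\quad\text{for }|\theta|\le\hat\theta. \tag{4.13}$$

Choose round points $z_-$ and $z_+$ of $f$ with angles $-\hat\theta<\theta_-<0<\theta_+<\hat\theta$. If $(\xi,\zeta)^T\in F(\theta)$, $(\xi',0)^T\in F(0)$ and $|\theta|<\pi/2$, then $(\xi-\xi')\sin\theta\ge\zeta\cos\theta\ge0$. Therefore $z_-\in\{\xi<-\rho\}$ and $z_+\in\{\xi>\rho\}$. It follows that $z_-$ is also a round point of $\tilde f$, whereas $z_+\notin\tilde\Omega$.

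The continuous function $\nu(\theta)^Tz_+-\tilde h(\theta)$ is negative at $\theta=0$, because $\hat g(z_+)\ne\nu(0)$ implies $z_+\notin F(0)$. It is positive at $\theta_+$, because $F(\theta_+)=\{z_+\}$. So there is $\theta_*\in(0,\theta_+)$ with

$$\nu(\theta_*)^Tz_+=\tilde h(\theta_*). \tag{4.14}$$

Now start from a positive $\varepsilon$-state with $x_j\in U(z_0)$, and represent its angle in $[\theta_--2\pi,\theta_-)$. All limits below are taken as $\varepsilon\to0$ and are uniform in the starting state. The circuit has three parts.

First, take minimizing steps for $f$ until the first index $i$ with $\theta_i\ge\theta_-$. By Lemma 4.3, $\theta_i\to\theta_-$ and $x_i\to z_-$. So for small $\varepsilon$ the pair $(x_i,d_i)$ is a positive $O(\varepsilon)$-state for $\tilde f$, with $x_i\in\tilde U(z_-)$.

Second, continue the algorithm for $\tilde f$, with minimizing steps for $\tilde f$, until the first index $l$ with $\theta_l\ge\theta_*$. By Lemma 4.3 and (4.13), the points $x_i,\dots,x_l$ lie in $\{\xi<-\rho\}$ when $\varepsilon$ is small. There $f$ and $\tilde f$ have the same values and gradients. Formulas (1.3)-(1.6) and the restart test involve only values and gradients at the iterates. Hence these are also strong Wolfe steps of the algorithm for $f$. Moreover, $\theta_l\to\theta_*$, and the distance from $x_l$ to $\tilde F(\theta_*)$ tends to zero. Put $t_l=u_l^T(z_+-x_l)$. By (4.14),

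$$x_l+t_lu_l\to z_+. \tag{4.15}$$

Comparing first coordinates, we see that $t_l>\rho$ for small $\varepsilon$.

Third, we step across the dent. Put $\chi=\theta_+-\theta_*>0$. Fix $\tau\in(0,\rho)$ so small that the disc $V$ of radius $2\tau$ about $z_+$ lies in $U(z_+)$, and that on $V$ the gradient is nonzero with $\hat g=\nu(\theta)$, $\theta_*+\chi/2<\theta<\hat\theta$. Then $f$ increases strictly in the direction $u(\theta_*)$ on $V$, so

$$f(z_+-\tau u(\theta_*))<c<f(z_++\tau u(\theta_*)).$$

We have $f_l\to c$ and $\eta_l\to0$. Hence by (4.15), for small $\varepsilon$, the function $f(x_l+su_l)-f_l+\delta\eta_ls$ has a zero $s_l\in(t_l-\tau,t_l+\tau)$, and $x_{l+1}=x_l+s_lu_l$ lies in $V$. This step satisfies (1.4) with equality. Also

$$\hat g_{l+1}=u_l\sin\omega+\nu_l\cos\omega\qquad\text{with }\ \chi/4<\omega<\hat\theta.$$

So (1.5) holds, and by (4.13) there is no restart. Lemma 2.2 gives $\omega<\varphi_l<\pi/2$. Therefore $\eta_{l+1}\le\eta_j\cos(\chi/4)$ and $\hat g_{l+1}^T\nu_{l+1}=\cos(\varphi_l-\omega)>0$.

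Take $m=l+1$ and $q=\cos(\chi/4)$. The first two parts reduce $f$ by $O(\eta_j)$ because of (4.4), and the last step reduces it by $\delta\eta_ls_l=O(\eta_j)$. The second part turns through an angle of at least $\theta_*$ in increments $O(\eta_j)$. This proves (4.12). □

**Theorem 4.5** *Suppose that Assumption 4.1 holds. Let $c$ be a dented level, $z_0$ a round point, and $\varepsilon>0$. There is $\varepsilon'>0$ such that every state with $\|x_j-z_0\|<\varepsilon'$ and $\|d_j\|<\varepsilon'$ can be continued indefinitely, by Wolfe steps without restarts, so that*

$$|f_k-c|\le\varepsilon\quad(k\ge j),\qquad \inf_{k\ge j}\|g_k\|>0,\qquad N(k)=O(\log k).$$

**Proof** For small $\varepsilon'$ we have $\eta_j<\|g_j\|$, so $g_j^T\nu_j\ne0$ by (2.1). A reflection of the plane changes this sign, so it is enough to treat positive states.

Choose constants $C,\varepsilon_1,q$ that serve in Lemma 4.4 both for $z_0$ and for $z_+$. Reduce $\varepsilon$ so that $\varepsilon\le\varepsilon_1$ and $g\ne0$ on the compact set $\{x:|f(x)-c|\le\varepsilon\}$. Take $\varepsilon'\le\varepsilon$ so small that $x_j\in U(z_0)$ and

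$$|f_j-c|+\frac{C\eta_j}{1-q}\le\varepsilon.$$

After $i$ applications of Lemma 4.4, the direction has length at most $q^i\eta_j$, and $f$ has decreased by at most $C\eta_j(1+q+\dots+q^{i-1})$. We have again a positive $\varepsilon$-state in $U(z_+)$, so the lemma can be applied indefinitely. This gives the first two assertions.

Circuit $i+1$ has at least $q^{-i}/(C\eta_j)$ steps, and at most one of them violates (1.6). This gives the third. □

It remains to reach such a state from $d_1=-g_1$. One step is enough.

**Theorem 4.6** *Suppose that Assumption 4.1 holds, that $c$ is a dented level, and that one of the following conditions is satisfied:*

(i) *$b=1$, the stationary points of $f$ form a bounded set, and (1.7) holds;*

(ii) *$0<b\le1$, and $f$ has a stationary point outside $K$ with a nonsingular Hessian.*

*Then there is a nonempty open set of starting points from each of which Algorithm 2.1 has a failing run with no restarts and with $N(k)=O(\log k)$.*

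**Proof** In each case we find a round point $z$ and a family of first steps for which $x_2\to z$ and $\eta_2\to0$. These steps satisfy (1.4)-(1.5) strictly and cause no restart. Theorem 4.5 then applies to some member of the family. All the inequalities involved are strict, so they persist when $x_1$ is perturbed.

(i) Fix $p'$ with $p<p'<1/\delta$. Choose $r_0>0$ such that $f(x)\ge c+1$ and $g(x)\ne0$ whenever $\|x-z\|\ge r_0$ for some $z\in\Omega$. Consider the problem

$$\min\Big\{\frac{f(x)-c}{r^{p'}}\ :\ z\in\Omega,\ \ r_0\le r\le r_1,\ \ \|x-z\|\ge r\Big\}. \tag{4.16}$$

By (1.7), we can fix $r_1>r_0$ so that some feasible value is less than $r_0^{-p'}$. The set $S$ of minimizers $(x,z,r)$ is nonempty and compact, and $r>r_0$ on $S$.

Let $(x,z,r)\in S$ and $v=(x-z)/r$. If some $y\in\Omega$ had $\|x-y\|>r$, then $x$ would be a local minimizer of $f$, although $g(x)\ne0$. Hence $\Omega$ lies in the closed disc of radius $r$ about $x$, and $\|x-z\|=r$. So $z$ is the unique maximizer of $-v^Ty$ on $\Omega$, and $\hat g(z)=-v$. On the boundary circle we have $f\ge c=f(z)$. The second order condition along this circle gives $u^TH(z)u\ge\|g(z)\|/r$ for its unit tangent $u$. Thus $z$ is a round point.

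The first order condition in $x$ gives $\hat g(x)=v$. The triples $(x-tv,z,r-t)$ are feasible for small $t\ge0$. Differentiating the objective along them, we obtain

$$f(x)-c\ge\frac{r\|g(x)\|}{p'}>\delta r\|g(x)\|. \tag{4.17}$$

So the steepest descent step of length $r$ from $x$ ends at $z$ and satisfies (1.4) strictly. It satisfies (1.5) strictly because $\hat g(z)=-v$. However, it causes a restart, and we must perturb it.

Call $(x,z,r)\in S$ *degenerate* if $g(x'-s\hat g(x'))$ is collinear with $g(x')$ for all $(x',s)$ near $(x,r)$. Suppose that every minimizer is degenerate. Take one of them, and let $x(t)$ be a regular parametrization of the level curve of $f$ through $x=x(0)$. By the implicit function theorem there is a $C^1$ function $r(t)$, with $r(0)=r$, such that

$$z(t)=x(t)-r(t)\hat g(x(t))\in\Gamma$$

for small $|t|$. Degeneracy gives $\hat g(z(t))=-\hat g(x(t))$. Consequently

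$$0=\hat g(x(t))^Tz'(t)=-r'(t),$$

and so $(x(t),z(t),r)\in S$. Since $x(t)=z(t)-r\hat g(z(t))$, the map $t\mapsto z(t)$ is injective. It therefore covers a neighbourhood of $z$ in $\Gamma$.

Thus the points $z$ that occur in $S$ form a nonempty open and closed subset of $\Gamma$, which contains a simple closed curve. These points are round, so this curve lies in the simple closed curve $\partial K$ and must equal it. Then $\partial K\subset\Omega$, which contradicts the assumption that $c$ is dented.

Hence some $(x,z,r)\in S$ is not degenerate. There are pairs $(x_1,s_1)\to(x,r)$ for which $g_2$ and $d_1$ are not collinear, so that no restart occurs. Along these pairs $x_2\to z$. In Lemma 2.2 we have $\mu\to0$ and $a\to\|g(z)\|$, so $\varphi_1\to\pi/2$ and $\eta_2\to0$.

(ii) Let $\bar x\notin K$ be the stationary point, and let $\ell>0$ be its distance from $\Omega$. The continuous function $h(\theta)-\nu(\theta)^T\bar x$ takes both signs. By Lemma 4.2 there is a round point $z$ with $0<\hat g(z)^T(z-\bar x)<b\ell$. The vector $v=(z-\bar x)/\|z-\bar x\|$ then satisfies

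$$0<\hat g(z)^Tv<b. \tag{4.18}$$

Since $g$ is locally invertible at $\bar x$, there are points $x_1\to\bar x$ with $-\hat g(x_1)=v$. Take $s_1=\|z-\bar x\|$. Then $x_2\to z$, $\eta_1\to0$ and $f_1-f_2\to f(\bar x)-c>0$. So (1.4) eventually holds strictly. By (4.18), eventually (1.5) holds strictly and there is no restart. Finally, $\eta_2\le\eta_1\to0$. □

Case (ii) shows that no choice of the restart parameter makes the method convergent for all functions. For $b<1$, the order $\log k$ cannot be lowered, by Theorem 3.4. Case (i) gives the characterization announced in the introduction.

**Corollary 4.7** *Suppose that $f$ satisfies Assumption 4.1 and (1.7), and has exactly one stationary point. Consider Algorithm 2.1 with $b=1$. The following statements are equivalent:*

(i) *every run, from every starting point, either stops or satisfies $\liminf_{k\to\infty}\|g_k\|=0$;*

(ii) *$f$ is quasiconvex.*

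**Proof** Assumption 4.1 implies Assumption 3.1 for every $x_1$. So (ii) implies (i) by Theorem 3.3.

Conversely, suppose that $\Omega=\{x:f(x)\le c\}$ is not convex. The only stationary point is the global minimizer, so $c>\min f$ and $c$ is a regular level. The maximum of $f$ on $K$ exceeds $c$. If $\partial K\subset\Omega$, this maximum is attained in the interior of $K$, at a second stationary point. Hence $c$ is dented, and Theorem 4.6 provides a failing run. □

## 5. Two examples

**Example 5.1** Consider Rosenbrock's function [14],

$$f(\xi,\zeta)=100w^2+(1-\xi)^2,\qquad w=\zeta-\xi^2.$$

It satisfies Assumption 4.1 and has one stationary point. Along $w=0$ it satisfies (1.7) with $p=1$.

For $c>1/400$, the two points with $w=1/200$ and $\xi=1\pm\sqrt{c-1/400}$ have value $c$, while their midpoint has value $c+100(c-1/400)^2$. By the proof of Corollary 4.7, every level $c>1/400$ is dented. So for all $0<\delta<\sigma<1$, Algorithm 2.1 with $b=1$ has failing runs from an open set of starting points.

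We now show that *if $b=1$ and $\delta\le0.035$, there is a run from the standard starting point $x_1=(-1.2,1)^T$ with $f_k>0.19$ for all $k$.* This range includes the value $\delta=0.01$ used in [1].

For any points $x$ and $x_0$, direct expansion gives

$$f(x)-f(x_0)-g(x_0)^T(x-x_0)=100(w-w_0)^2+(1-200w_0)(\xi-\xi_0)^2. \tag{5.1}$$

If $w_0<1/200$, the right side is positive for $x\ne x_0$, and $H(x_0)$ is positive definite. So every nonstationary point with $w<1/200$ is a round point of its own level.

We have $f_1=24.2$ and $d_1=(215.6,88)^T$. On the first search line, $w=(73+20\xi)/49-\xi^2$. The gradient $(2(\xi-1)-400\xi w,\ 200w)^T$ is collinear with $d_1$ exactly at the zeros of the cubic

$$P(\xi)=2(\xi-1)-(400\xi+490)w.$$

Since $P(1.44)<-3$ and $P(1.45)>23$, there is a zero in $(1.44,1.45)$. At the corresponding point $z$,

$$0<w=\frac{2(\xi-1)}{400\xi+490}<0.001,\qquad 0.193<f(z)<0.203.$$

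Thus $z$ is a round point of a dented level, and $g(z)$ is a positive multiple of $d_1$. The stepsize to $z$ is less than $2.65/215.6$, so

$$\delta\alpha_1\|g_1\|^2<0.035\cdot667<23.9<f_1-f(z).$$

Both Wolfe conditions hold strictly. The zeros of $P$ are isolated, so all other stepsizes close to this one cause no restart. As they approach it, $x_2\to z$, and $\eta_2\to0$ by Lemma 2.2. Theorem 4.5 with $\varepsilon=0.003$ gives the required run.

This is a statement about the stepsizes that (1.4)-(1.5) permit. We do not claim that a particular line search routine selects them.

Failing runs in the plane give failing runs in any higher dimension, if we add $\|y\|^2$ in the extra variables and start at $y=0$. The equivalence in Corollary 4.7, however, depends on the dimension.

**Example 5.2** *For every $n\ge4$ there is a function $f\in C^\infty(\Re^n)$, with bounded level sets, a globally Lipschitz gradient and one stationary point, which is not quasiconvex and on which no run of Algorithm 2.1 fails, whatever $\delta$, $\sigma$ and $b$ may be.*

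Write $x=(\xi_1,\dots,\xi_n)^T$, and define

$$f_0(x)=\tfrac12\|x\|^2+\xi_3^2+\xi_4^2,\qquad w(x)=\xi_1\xi_4-\xi_2\xi_3,\qquad Ax=(-\xi_2,\xi_1,-\xi_4,\xi_3,0,\dots,0)^T.$$

The matrix $A$ is skew-symmetric, and both functions are invariant under the rotations $e^{tA}$. Put

$$Q_x(v)=v^T\nabla^2f_0\,v-\tfrac78\big(\nabla w(x)^Tv\big)^2.$$

At $\bar x=(1,0,1,0,\dots,0)^T$, the condition $v^TA\bar x=0$ means $v_2=-v_4$, and then

$$Q_{\bar x}(v)=v_1^2+3v_3^2+\tfrac14(v_2^2+v_4^2)+\sum_{i>4}v_i^2\ge\tfrac14\|v\|^2.$$

So the orbit of $\bar x$ has a bounded invariant neighbourhood $V$, at positive distance from the origin, on which $Q_x(v)\ge\|v\|^2/8$ whenever $v^TAx=0$.

Take a smooth invariant function $\psi$, with compact support in $V$, such that $0\le\psi\le7/8=\psi(\bar x)$. Let

$$f=f_0+\varepsilon^2\psi\,\big(\cos(w/\varepsilon)-1\big).$$

Then

$$g=\nabla f_0+O(\varepsilon),\qquad H=\nabla^2f_0-\psi\cos(w/\varepsilon)\,\nabla w\nabla w^T+O(\varepsilon),$$

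where the error terms are uniform and vanish outside $V$. For small $\varepsilon>0$ the origin is the only stationary point, and

$$v^TH(x)v\ge\|v\|^2/16\qquad\text{whenever }v^TAx=0. \tag{5.2}$$

Since $w(\bar x)=0$, the vector $v=(0,-3,0,1,0,\dots,0)^T$ satisfies $g(\bar x)^Tv=0$ and $v^TH(\bar x)v=Q_{\bar x}(v)=-2$. So $f$ has a strict local maximum along a line, and is not quasiconvex.

On the other hand, invariance gives $g(x)^TAx=0$ for all $x$. If $d_k^TAx_k=0$, then $d_k^TA(x_k+\alpha d_k)=0$ for all $\alpha$. Since $d_{k+1}$ is a combination of $d_k$ and $g_{k+1}$, it follows that $d_{k+1}^TAx_{k+1}=0$. By induction, (5.2) applies with $v=d_k$ along the whole of every search line. Therefore

$$-\delta\eta_ks_k\ge f_{k+1}-f_k\ge-\eta_ks_k+s_k^2/32,$$

so $s_k\le32\eta_k$ and $|g_{k+1}^Tu_k|\le(1+32L)\eta_k$. In a failing run, (3.1) would then give $\sum\kappa_k^2<\infty$, contrary to Lemma 3.2.

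We do not know whether Corollary 4.7 holds for $n=3$.
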